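# Nonparametric multi-product dynamic pricing under serially correlated shocks via shaped price perturbation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic pricing with demand learning; Simultaneous perturbation stochastic approximation (SPSA); Correlated noise; Minimax regret; Adaptation

**Abstract.** We ask how much a seller of $d$ products, learning from revenue observations, can gain from serial correlation in revenue shocks. For every stationary Gaussian shock process, we show that the minimax regret over smooth, strongly concave revenue functions is of order $\sum_{t\le T}\min\{1,d\sqrt{\lambda_d(t)/t}\}$, with the first $d$ terms equal to one. Here $\lambda_d(t)$ is the $d$th smallest eigenvalue of the covariance matrix of $t$ consecutive shocks. The constants do not depend on $d$, $T$, or the process. The rate is attained by an SPSA policy whose perturbations are shaped over time, and it can stay bounded in markets where ordinary SPSA loses order $\sqrt T$. We then construct one policy that knows nothing about the covariance and attains this rate, up to a polylogarithmic factor, for all stationary Gaussian processes of bounded variance. No mixing or ergodicity is needed. We also prove that such a policy must lose a factor of order at least $\sqrt{\log T}$.

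## 1. Introduction

A seller who does not know the demand function must vary prices to learn it, and this variation costs revenue. When shocks are independent across periods, the best balance gives regret of order $\sqrt T$ over $T$ periods (Broder & Rusmevichientong, 2012; Keskin & Zeevi, 2014). Hong, Li, and Luo (2020) attain this order without a parametric model. Yang, Zhang, Hu, and Hu (2024) attain it with two price experiments per update, using the SPSA method of Spall (1992).

Yang et al. (2024) also suggest running the two experiments under common random numbers, so that their shocks cancel. A simulator can replay its randomness, but a market cannot. A market does, however, have shocks that are correlated over time. How much is this correlation worth, and can a seller collect its value without knowing what the correlation is?

An example shows that the value can be large. Suppose that each disturbance lasts two periods, so that the shock is $\xi_t=\eta_t+\eta_{t-1}$ with independent standard normal $\eta_t$. If one price is raised and lowered in strict alternation, the noise in the resulting contrast is $\sum_t(-1)^t\xi_t$, which telescopes. SPSA draws a new sign every two periods and loses this cancellation. We show that the minimax regret in this market is of order $\min\{T,d^{4/3}\}$, whereas SPSA loses at least order $\min\{T,d\sqrt T\}$ under any deterministic tuning.

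Our contributions are the following:

- We determine the minimax regret of the nonparametric problem up to constants, for each stationary Gaussian process and all $d$ and $T$ (Theorems 1 and 2). The covariance may be singular and need not have a spectral density.
- We give a policy that learns how to shape its perturbations from a single sample path. It is nearly optimal for all these processes at once (Theorem 3).
- We show that not knowing the covariance costs an unbounded factor (Proposition 2).

Section 2 discusses earlier work, and Section 3 introduces the model and the policy. Section 4 treats a known covariance and Section 5 an unknown one. Section 6 concludes. The proofs are in the appendices.

## 2. Related literature

For smooth, strongly convex objectives with independent noise, Shamir (2013) proves a regret lower bound of order $\min\{T,d\sqrt T\}$. Akhavan, Pontil, and Tsybakov (2020) give an upper bound with leading term $d\sqrt T$. Like Granichin (2002), they allow arbitrarily dependent noise, but their guarantee uses only its second moment. Prokhorov, Chebykin, Gasnikov, and Beznosikov (2026) determine, up to logarithms, the dependence of zeroth-order complexity on the dimension and the mixing time for worst-case Markov noise. These results limit the harm done by dependence. We determine the regret for each individual process, and it can be far below $\sqrt T$.

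Common random numbers for SPSA are analyzed by Kleinman, Spall, and Naiman (1999). Sinusoidal probing is standard in extremum seeking (Krstić & Wang, 2000), and Lauand and Meyn (2025) use negatively correlated probing in noise-free SPSA. Placing a test signal where the noise spectrum is low is a classical design principle (Mehra, 1974). It is also classical that spectral zeros speed up estimation (Adenstedt, 1974) and produce small Toeplitz eigenvalues (Grenander & Szegő, 1958). Our policy builds on these ideas.

Our lower bound uses localized perturbations of a quadratic, as in Polyak and Tsybakov (1990) and Shamir (2013), and a Gaussian prior, as in Rusmevichientong and Tsitsiklis (2010). We nest the perturbations so that one prior is hard at every time scale. Learning a filter from the record on which it is used is related in spirit to structure-blind denoising (Ostrovsky, Harchaoui, Juditsky, & Nemirovski, 2016), where the noise is white and the signal has unknown structure.

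## 3. Shaped SPSA pricing policy

### 3.1. Basic model

In period $t$ the seller posts $p_t\in\mathbb R^d$ and observes only
$$F_t=f(p_t)+\xi_t, \tag{1}$$
where $f$ is unknown and the shocks do not depend on prices. The model also covers market-size shocks. If demand is $e^{\xi_t}$ times a deterministic function of price, then log revenue has the form (1).

Let $\mathcal B(x,\gamma)$ be the closed Euclidean ball with center $x$ and radius $\gamma$. We measure prices from a reference price, in units such that the optimal price $p^*$ lies in $\mathcal B(0,1)$. Any price in $\mathcal B(0,2)$ may be posted. A non-anticipating, possibly randomized policy $\Psi$ has regret
$$R(T,\Psi)=\mathsf E\sum_{t=1}^T\big(f(p^*)-f(p_t)\big).$$

Let $\Sigma_t$ be the covariance matrix of $(\xi_1,\dots,\xi_t)$, with eigenvalues $\lambda_1(t)\le\dots\le\lambda_t(t)$. Define
$$\ell(t)=\begin{cases}1,&t\le d,\\ \min\{1,\,d\sqrt{\lambda_d(t)/t}\},&t>d,\end{cases}\qquad \Phi(T)=\sum_{t=1}^T\ell(t).$$
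By interlacing, $\lambda_k(t)$ and $\ell(t)$ are nonincreasing in $t$. In particular, $\Phi(2T)\le2\Phi(T)$.

### 3.2. Algorithm description

In ordinary SPSA each product receives a random sign. Here it receives a random *waveform*, which is a bounded sequence of price deviations chosen to pick up little noise.

Fix integers $m\ge d$ and $r\ge1$, and put $M=rm$ and $N=4M$. Let $w$ be the tent sequence $j\mapsto(1-|j-M|/M)_+$, convolved $r$ times with the uniform distribution on $\{0,\dots,m-1\}$. Then $w$ is supported in $\{1,\dots,3M-2\}$ and sums to $M$. By the Cauchy–Schwarz and Young inequalities,
$$W:=\sum_jw_j^2\ge M/3,\qquad \sum_j(w_j-w_{j-1})^2\le 2/M. \tag{2}$$

Let $S_j$ shift a vector by $j$ positions, padding with zeros. For $u\in\mathbb R^m$ and $\omega\in\Omega=\{2\pi l/N:0\le l<N\}$, set
$$z(u,\omega)=\sum_jw_je^{\mathrm i\omega j}S_ju\in\mathbb C^N.$$

Given orthonormal *filters* $u_1,\dots,u_d\in\mathbb R^m$, a waveform $v\in[-1,1]^N$ is drawn in two steps. First pick $z=z(u_k,\omega)$, over all pairs $(k,\omega)$, with probability proportional to $\|z\|_\infty^2$. Then let $v$ be one of $\pm\operatorname{Re}z/\|z\|_\infty$ and $\pm\operatorname{Im}z/\|z\|_\infty$, each with probability $1/4$. Put $\tau=\mathsf E\|v\|^2$.

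Below, $L$ is a bound on the Lipschitz constant of $\nabla f$, and $\mathcal P$ is the projection onto $\mathcal B(0,1)$.

**Shaped SPSA pricing policy: $\Psi^{\rm S}$**

**Step 0: Initialization.** Let $a=1/(49L^2)$, $m_n=\lceil2d(1+a/4)^{n-1}\rceil$, $\hat p_1=0$, and $n=1$.

**Step 1: Perturbation Design.** Take $m=m_n$ and $r=1$. Use as filters the eigenvectors of $\Sigma_m$ for its $d$ smallest eigenvalues. Let $h_n^2=\max\{\ell(m),d^2/m^2\}$.

**Step 2: Price Experimentation.** Draw independent waveforms $v_1,\dots,v_d$. Put $\Delta_s=(v_{1,s},\dots,v_{d,s})^{\mathsf T}$ and $c_n=h_n/\sqrt d$.

- Post $\hat p_n+c_n\Delta_s$ for $s=1,\dots,N$, and record the revenues $F_s^+$.
- Then post $\hat p_n-c_n\Delta_s$ for $s=1,\dots,N$, and record the revenues $F_s^-$.

**Step 3: Price Updating.** Let
$$\hat p_{n+1}=\mathcal P\Big(\hat p_n+\frac a\tau\sum_{s=1}^N\frac{F_s^+-F_s^-}{2c_n}\Delta_s\Big).$$
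Increase $n$ by one and return to Step 1.

The policy does not use the horizon. Since $h_n\le1$, all its prices are feasible.

## 4. Finite-time regret analysis

Throughout, $C$ denotes a constant depending only on $L$, and $\kappa$ a positive absolute constant. Their values may change between occurrences.

**Assumptions.**

**A1** (Revenue Function) *On $\mathcal B(0,2)$ the gradient of $f$ is $L$-Lipschitz, where $L\ge3$. There is $p^*\in\mathcal B(0,1)$ with $\nabla f(p^*)=0$ and $(p-p^*)^{\mathsf T}\nabla f(p)\le-\|p-p^*\|^2$ for all $p\in\mathcal B(0,2)$.*

**A2** (Stationarity) *The shocks are centered, weakly stationary with variance $\sigma^2$, and independent of the seller's randomization.*

**A3** (Normality) *The shocks are jointly Gaussian.*

The inequality in A1 is the concavity condition of Yang et al. (2024), with revenue scaled so that its constant is one. A1 implies
$$\tfrac12\|p-p^*\|^2\le f(p^*)-f(p)\le\tfrac L2\|p-p^*\|^2. \tag{3}$$
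A2 and A3 allow long memory and periodic shocks. The first result does not need A3.

**Theorem 1.** *Under A1 and A2, $R(T,\Psi^{\rm S})\le C\,\Phi(T)$ for all $d$ and $T$.*

**Proof.** The proof is in Appendix A. □

**Theorem 2.** *Let the shocks satisfy A2 and A3. For all $d$, $T$, and $\Psi$, there is a smooth $f$ satisfying A1, with $-3I\preceq\nabla^2f\preceq-I$, such that $R(T,\Psi)\ge\kappa\,\Phi(T)$.*

**Proof.** The proof is in Appendix B. □

Fix a Gaussian shock process, and let $R^*(T)=\inf_\Psi\sup_fR(T,\Psi)$, where $f$ ranges over A1. The two theorems give
$$\kappa\,\Phi(T)\le R^*(T)\le C\,\Phi(T).$$
Thus bounded regret is possible exactly when $\sum_{t>d}\sqrt{\lambda_d(t)/t}<\infty$. Independent shocks of unit variance give the known order $\min\{T,d\sqrt T\}$. A single shock shared by all periods gives $\min\{T,d\}$. The next result describes rates in between.

**Corollary 1.** *Assume A2, A3, and $\mathsf E[\xi_t\xi_{t+k}]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ik\omega}\varphi(\omega)\,d\omega$.*

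*(a) For fixed $d$, $R^*(T)=o(\sqrt T)$ if and only if $\operatorname{ess\,inf}\varphi=0$.*

*(b) Suppose that $\varphi(\omega)\asymp\operatorname{dist}(\omega,\mathcal Z)^{2\alpha}$, where $\mathcal Z$ is a finite nonempty subset of the circle and $\alpha\ge0$. Let $T_0=d^{(2+2\alpha)/(1+2\alpha)}$. Then $R^*(T)\asymp T$ for $T\le T_0$, and for $T\ge T_0$,*
$$R^*(T)\asymp\begin{cases}d^{1+\alpha}T^{1/2-\alpha},&\alpha<1/2,\\ d^{3/2}\big(1+\log(T/T_0)\big),&\alpha=1/2,\\ T_0,&\alpha>1/2.\end{cases}$$
*The constants depend only on $L$ and $\varphi$.*

**Proof.** The proof is in Appendix C. □

The example in Section 1 has $\varphi(\omega)=4\cos^2(\omega/2)$, so $\alpha=1$ and $T_0=d^{4/3}$. These gains cannot be obtained by retuning ordinary SPSA.

**Proposition 1.** *Assume A2, and let $\vartheta=\operatorname{Var}(\xi_1-\xi_2)>0$. Run the unprojected policy $\Psi^{\rm SPSA}$ of Yang et al. (2024) with Rademacher directions and any deterministic positive gains. If $f(p)=-\|p-p^*\|^2/2$ and the initial price is at distance one from $p^*$, then for even $T$,*
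$$R(T,\Psi^{\rm SPSA})\ge\tfrac14\min\{T,d\sqrt{\vartheta T}\}.$$

**Proof.** The proof is in Appendix D. □

**Remark 1.** Correlation can separate parametric from nonparametric pricing, so quadratic instances cannot prove Theorem 2. Let $d=1$ and $\xi_t=\sum_{k\ge1}2^{-k/2}k^{-1}\eta_{k,\,t\bmod2^k}$, with independent standard normal $\eta$'s. Components with $2^k\ge t$ are white over $t$ periods. Hence $\lambda_1(t)\ge\kappa/(t\log^2(2t))$, and $R^*(T)\to\infty$.

If $f$ is known to be quadratic, post $-1,0,1$ in periods $1,2,3$, and hold the price fixed on each block $(2^k,2^{k+1}]$, $k\ge2$. For $i=1,2,3$, the difference $F_i-F_{2^k+i}$ equals $f(p_i)$ minus a common value, plus noise of variance $O(2^{-k}k^{-2})$. These differences estimate the two nonconstant coefficients of $f$. After clipping to the ranges allowed by A1, they estimate $p^*$ with mean-squared error $O(2^{-k}k^{-2})$. Posting this estimate in the next block costs $O(k^{-2})$, so the total regret is bounded.

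## 5. Extensions

### 5.1. Unknown covariance

Estimating $\Sigma_m$ to small additive error would not suffice, because the useful eigenvalues may be far smaller than that error. Without ergodicity, $\Sigma_m$ cannot in general be estimated consistently at all. We instead use the past record to bound the noise that will actually occur in the next experiment.

For an $N\times N$ matrix $X$, define the $m\times m$ matrix
$$\mathcal T(X)=W^{-1}\sum_jw_j^2\,S_j^{\mathsf T}XS_j.$$
This is a weighted average of principal blocks of $X$. The map preserves the semidefinite order, and $\mathcal T(\Sigma_N)=\Sigma_m$.

**Adaptive shaped SPSA pricing policy: $\Psi^{\rm A}$**

**Steps 0, 2, and 3** are those of $\Psi^{\rm S}$.

**Step 1: Perturbation Design.** Take $m=m_n$, $r=\lceil3\log_2m\rceil$, and $K=120r^2$.

- Post $\hat p_n$ for $2K$ consecutive blocks of $N$ periods. Let $\zeta_k\in\mathbb R^N$ be half the difference between the revenue vectors of blocks $2k-1$ and $2k$.
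- Form $X=\sum_{k=1}^K\zeta_k\zeta_k^{\mathsf T}$ and $\Gamma=\mathcal T(X)+4^{-r}N(\operatorname{tr}X)I$.
- Use as filters the eigenvectors of $\Gamma$ for its $d$ smallest eigenvalues, and let $\hat\lambda$ be the mean of these eigenvalues. Set
$$h_n^2=\min\Big\{1,\max\big\{d\sqrt{\hat\lambda/N},\,d^2/m^2\big\}\Big\}.$$

The only inputs of this policy are $d$ and $L$.

**Theorem 3.** *Under A1–A3, for all $d$ and $T$,*
$$R(T,\Psi^{\rm A})\le C\log^{7/2}(2T)\,\big(\Phi(T)+\sigma\big).$$

**Proof.** The proof is in Appendix E. □

The main step is an inequality valid for every stationary Gaussian sequence: one term is exponentially unlikely to carry more energy than its $K$ predecessors together. The candidate waveforms lie close to a union of $N$ subspaces of logarithmic dimension, so the inequality can be applied to all of them at once.

### 5.2. The cost of adaptation

The logarithmic factor in Theorem 3 cannot be replaced by a constant.

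**Proposition 2.** *Let $d=1$, and let $T$ exceed an absolute constant. For every policy $\Psi$ there are a function $f$ and a shock process satisfying A1–A3, with $\sigma\le1$, such that*
$$R(T,\Psi)\ge\kappa\sqrt{\log T}\;\Phi(T).$$

**Proof.** The proof is in Appendix F. □

## 6. Conclusion

One sequence of eigenvalues determines the value of serial correlation in nonparametric pricing with Gaussian shocks. Shaped simultaneous perturbations collect this value up to a constant when the covariance is known, and up to a polylogarithmic factor when it is not.

For bounded variance, the worst-case cost of adaptation lies between $\log^{1/2}T$ and $\log^{7/2}T$, and its exact order remains open. We have not optimized the constants or tested the policies numerically. Shocks that interact with prices, such as additive product-level demand shocks, lie outside model (1) and are a natural next case.

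## Appendix A. Proof of Theorem 1

Averaging over $\omega\in\Omega$ removes the cross terms in $zz^*$. Hence, for real symmetric $X$,
$$\frac1N\sum_\omega z(u,\omega)z(u,\omega)^*=\sum_jw_j^2(S_ju)(S_ju)^{\mathsf T},\qquad \frac1N\sum_\omega z^*Xz=W\,u^{\mathsf T}\mathcal T(X)u. \tag{A.1}$$

**Lemma A.1.** *For any orthonormal filters, $H=\mathsf E[vv^{\mathsf T}]$ satisfies*
$$N/48\le\tau\le N,\qquad \|H\|\le\tau/d,\qquad \operatorname{tr}(HX)=\frac\tau d\sum_ku_k^{\mathsf T}\mathcal T(X)u_k.$$

**Proof.** For a unit vector $u$, let $y_s=e^{-\mathrm i\omega s}z_s=\sum_lu(l)e^{-\mathrm i\omega l}w_{s-l}$. Since $y_0=y_N=0$,
$$\|z\|_\infty^2\le\Big(\frac12\sum_{s=1}^N|y_s-y_{s-1}|\Big)^2\le\frac N4\sum_{s=1}^N|y_s-y_{s-1}|^2.$$
By (2), the average of the right side over $\omega$ is at most $(N/4)(2/M)=2$. Thus $Z:=N^{-1}\sum_{k,\omega}\|z(u_k,\omega)\|_\infty^2\le2d$. By (A.1),
$$H=\frac1{2Z}\sum_jw_j^2\sum_k(S_ju_k)(S_ju_k)^{\mathsf T}.$$
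Each inner sum is an orthogonal projector of rank $d$. Therefore $\tau=dW/(2Z)\ge N/48$ and $\|H\|\le W/(2Z)=\tau/d$. The trace formula follows from the same display, and $\tau\le N$ because $\|v\|_\infty\le1$. □

Consider one stage. Let $\xi^\pm\in\mathbb R^N$ be the shocks in the two halves of Step 2, and put
$$\zeta=\frac{\xi^+-\xi^-}2,\qquad \Lambda=\frac1d\sum_ku_k^{\mathsf T}\mathcal T(\zeta\zeta^{\mathsf T})u_k.$$
Since $2\zeta\zeta^{\mathsf T}\preceq\xi^+\xi^{+\mathsf T}+\xi^-\xi^{-\mathsf T}$, we have $\mathsf E[\zeta\zeta^{\mathsf T}]\preceq\Sigma_N$.

Write $\mathsf E'$ for expectation over the current waveforms, conditional on the entire shock sequence and on all earlier waveforms. Under either policy, this conditioning fixes $\hat p_n$, $h_n$, $\zeta$, and the filters.

**Lemma A.2.** *Under either policy,*
$$\mathsf E'\|\hat p_{n+1}-p^*\|^2\le(1-a/2)\|\hat p_n-p^*\|^2+Ch_n^2+\frac{Cd^2\Lambda}{Nh_n^2}.$$

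**Proof.** Drop the index $n$. Let $g=\nabla f(\hat p)$, $V=[v_1\cdots v_d]$, $G=V^{\mathsf T}V/\tau$, and
$$\rho(x)=\tfrac12\big(f(\hat p+x)-f(\hat p-x)\big)-g^{\mathsf T}x.$$
With $\boldsymbol\rho=(\rho(c\Delta_s))_{s\le N}$, the vector multiplied by $a$ in Step 3 is
$$Gg+b,\qquad b=V^{\mathsf T}(\boldsymbol\rho+\zeta)/(c\tau).$$

*The linear term.* The waveforms are independent and symmetric, so $\mathsf E'G=I$ and $\mathsf E'[G_{ij}G_{ik}]=0$ for $j\ne k$. Lemma A.1 gives $\mathsf E'G_{jj}^2\le N/\tau\le48$, and $\mathsf E'G_{ij}^2=\operatorname{tr}(H^2)/\tau^2\le1/d$ for $i\ne j$. Hence $\mathsf E'\|Gg\|^2\le49\|g\|^2$. By A1,
$$\mathsf E'\|\hat p-p^*+aGg\|^2\le(1-2a+49a^2L^2)\|\hat p-p^*\|^2=(1-a)\|\hat p-p^*\|^2. \tag{A.2}$$

*The remainder.* The function $\rho$ is odd, its gradient is $L$-Lipschitz, and $\nabla\rho(0)=0$. Let $x^{(i)}$ be $x$ with coordinate $i$ set to zero. Then $|\rho(x)-\rho(x^{(i)})|\le|x_i||\partial_i\rho(x)|+Lx_i^2/2$. For $\|x\|_\infty\le c$, this gives
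$$\sum_i\big(\rho(x)-\rho(x^{(i)})\big)^2\le\beta:=\tfrac94L^2c^4d. \tag{A.3}$$

The Efron–Stein inequality states that a function $Y$ of independent variables has $\operatorname{Var}Y\le\sum_i\mathsf E(Y-Y_i)^2$ whenever $Y_i$ does not depend on variable $i$ (Boucheron, Lugosi, & Massart, 2013, Theorem 3.1). By oddness, $\rho(c\Delta_s^{(i)})$ has mean zero, so (A.3) bounds its second moment by $\beta$.

The vector $\boldsymbol\rho^{(i)}=(\rho(c\Delta_s^{(i)}))_s$ is independent of $v_i$. Using $\|v_i\|^2\le N$ and (A.3) again,
$$\mathsf E'\|V^{\mathsf T}\boldsymbol\rho\|^2\le2\sum_i\mathsf E'(v_i^{\mathsf T}\boldsymbol\rho^{(i)})^2+2N\sum_i\mathsf E'\|\boldsymbol\rho-\boldsymbol\rho^{(i)}\|^2\le2d\|H\|N\beta+2N^2\beta\le4N^2\beta.$$

*The noise.* Lemma A.1 gives $\mathsf E'\|V^{\mathsf T}\zeta\|^2=d\,\zeta^{\mathsf T}H\zeta=d\tau\Lambda$.

Since $c^2d=h^2$ and $\tau\ge N/48$, we obtain $\mathsf E'\|b\|^2\le Ch^2+Cd^2\Lambda/(Nh^2)$. The lemma follows from (A.2), the nonexpansiveness of $\mathcal P$, and $\|x+y\|^2\le(1+a/2)\|x\|^2+(1+2/a)\|y\|^2$. □

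For $T\le d$, every policy has regret at most $CT=C\Phi(T)$. So let $T>d$, and let $J$ be the number of stages begun by period $T$. Stage $n$ lasts at least $8m_n$ periods, $m_1=2d$, and $m_{n+1}\le3m_n$. Hence $m_J\le2T$.

**Lemma A.3.** *Let $e_n=\mathsf E\|\hat p_n-p^*\|^2$. Suppose that each stage $n\le J$ lasts at most $Dm_n$ periods and satisfies*
$$e_{n+1}\le(1-a/2)e_n+C\,\mathsf Eh_n^2. \tag{A.4}$$
*Then the regret is at most $CD\big(d+\sum_{n\le J}m_n\mathsf Eh_n^2\big)$. Moreover,*
$$\sum_{n\le J}m_n\big(\ell(m_n)+d^2/m_n^2\big)\le C\Phi(T).$$

**Proof.** Let $\mu_n=2d(1+a/4)^{n-1}$, so that $\mu_n\le m_n\le2\mu_n$. By (A.4),
$$\mu_{n+1}e_{n+1}\le(1-a/4)\mu_ne_n+C\mu_n\mathsf Eh_n^2.$$
Summing and using $e_1\le1$ gives $\sum_{n\le J}m_ne_n\le C(d+\sum_{n\le J}m_n\mathsf Eh_n^2)$. By (3), each period of stage $n$ has expected regret at most $L(e_n+\mathsf Eh_n^2)$. This proves the first claim.

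Next, $m_n\ell(m_n)\le2\sum_{m_n/2<t\le m_n}\ell(t)$, and each $t$ belongs to at most $C$ of these ranges. Thus $\sum_{n\le J}m_n\ell(m_n)\le C\Phi(2T)\le C\Phi(T)$. Finally, $\sum_nd^2/m_n\le Cd\le C\Phi(T)$. □

Under $\Psi^{\rm S}$ we have $\mathsf E\Lambda\le\lambda_d(m_n)$. If $\ell(m_n)<1$, then $d^2\mathsf E\Lambda/N\le\ell(m_n)^2\le h_n^4$, and Lemma A.2 gives (A.4). If $\ell(m_n)=1$, then $e_{n+1}\le4=4h_n^2$, so (A.4) holds again. Lemma A.3 with $D=8$ proves Theorem 1. □

## Appendix B. Proof of Theorem 2

Put $d'=\lceil d/2\rceil$. We first show that stationarity limits how far the smallest eigenvalues can fall below the $d$th.

**Lemma B.1.** *For $t\ge d$, we have $\lambda_d(3t)\le2\lambda_{d'}(t)$ and $\lambda_d(3t)\le16^{d-1}\lambda_1(t)$.*

**Proof.** Let $x$ and $y$ range over the span of the lowest $d'$ eigenvectors of $\Sigma_t$. The vectors $v=x+S_ty$ form a space of dimension $2d'\ge d$. On this space,
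$$v^{\mathsf T}\Sigma_{3t}v\le2x^{\mathsf T}\Sigma_tx+2y^{\mathsf T}\Sigma_ty\le2\lambda_{d'}(t)\|v\|^2.$$
The min–max principle gives the first bound.

For the second, we use the Mahler measure $\mathsf M(P)=\exp\big(\frac1{2\pi}\int_{-\pi}^{\pi}\log|P(e^{\mathrm i\omega})|\,d\omega\big)$. It is multiplicative, and the coefficient norms of $P$ satisfy $2^{-\deg P}\|P\|_1\le\mathsf M(P)\le\|P\|_2$ (Mahler, 1960, and Jensen's inequality). For polynomials of degree less than $d$, it follows that
$$\|PQ\|_2\ge4^{-(d-1)}\|P\|_1\|Q\|_2.$$

Let $u$ be a unit eigenvector for $\lambda_1(t)$, let $b=\lceil t/d\rceil$, and put $v=\sum_{i=0}^{d-1}P_iS_{ib}u\in\mathbb R^{3t}$. Each residue class modulo $b$ contains at most $d$ entries of $u$. On that class, $v$ is the convolution of these entries with the coefficients of $P$. Summing over classes gives $\|v\|^2\ge16^{-(d-1)}\|P\|_1^2$. In particular, these vectors form a $d$-dimensional space. The triangle inequality and stationarity give $v^{\mathsf T}\Sigma_{3t}v\le\|P\|_1^2\lambda_1(t)$, and min–max completes the proof. □

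Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. Let $\psi(x)=\chi(\|x\|)x$. The Hessian of $\theta^{\mathsf T}\psi$ vanishes outside $1/2<\|x\|<1$. Its norm is at most $A_0\|\theta\|$, where $A_0=4\|\chi'\|_\infty+\|\chi''\|_\infty$. Set
$$\varepsilon=\min\{1/4,1/(2A_0)\},\qquad\delta=2^{-14}\varepsilon,\qquad\nu=\mathcal N\big(0,\varepsilon^2I/(2d)\big).$$
Let $\bar\nu$ be $\nu$ conditioned on $\|\theta\|\le\varepsilon$. Markov's inequality gives $\bar\nu\le2\nu$.

**Lemma B.2.** *Let $\theta\sim\nu$ be independent of the shocks. Suppose that $Y_s=\theta^{\mathsf T}x_s+\xi_s$ for $s\le n$, where $x_s$ is a function of $Y_1,\dots,Y_{s-1}$. Any estimate $\hat\theta(Y_1,\dots,Y_n)$ satisfies $\mathsf P(\|\hat\theta-\theta\|\le\delta)\le64^{-d}$ in each of the following cases:*

*(a) $n\le d-d'$;*

*(b) for some $t\ge\max\{n,d\}$, $\Sigma_t$ is nonsingular and $t\|x_s\|^2\le4d^2\lambda_{d'}(t)$ always holds.*

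**Proof.** In each case we find a conditioning that fixes $\hat\theta$ and leaves a $d'$-dimensional component of $\theta$ Gaussian, with a precision matrix $Q$ such that $\operatorname{tr}Q\le5d'^2/\varepsilon^2$.

In case (a), condition on the shocks and on $Y$. By successive Gaussian conditioning, the component of $\theta$ orthogonal to $x_1,\dots,x_n$ keeps its prior law. Any $d'$-dimensional part of it has $\operatorname{tr}Q=2dd'/\varepsilon^2\le4d'^2/\varepsilon^2$.

In case (b), we may assume $n\ge d'$, since otherwise (a) applies. Let $A=A(Y)$ have rows $x_s^{\mathsf T}$. For fixed $\theta$, the triangular map $Y\mapsto Y-A(Y)\theta$ preserves Lebesgue measure. Hence the posterior is Gaussian with precision $2dI/\varepsilon^2+A^{\mathsf T}\Sigma_n^{-1}A$.

Since $d-(d'-1)\ge d'$, there is a $d'$-dimensional subspace whose image under $A$ is orthogonal to the lowest $d'-1$ eigenvectors of $\Sigma_n$. Condition also on the component of $\theta$ orthogonal to this subspace. Then
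$$\operatorname{tr}Q\le\frac{2dd'}{\varepsilon^2}+\frac{\|A\|_F^2}{\lambda_{d'}(t)}\le\frac{4d'^2}{\varepsilon^2}+16d'^2\le\frac{5d'^2}{\varepsilon^2}.$$

In both cases the conditional density is at most $(\operatorname{tr}Q/(2\pi d'))^{d'/2}$. A ball of radius $\delta$ in $\mathbb R^{d'}$ has volume at most $(2\pi e\delta^2/d')^{d'/2}$. The probability is therefore at most $(5e\delta^2/\varepsilon^2)^{d'/2}\le2^{-12d'}\le64^{-d}$. □

*The prior.* Let $\gamma_k=\frac12(\delta/2)^{k-1}$, and draw $\theta_1,\theta_2,\dots$ independently from $\bar\nu$. Define $q_0=0$, $q_k=q_{k-1}+\gamma_k\theta_k$, and
$$f_k(p)=-\|p\|^2+\sum_{i=1}^k2\gamma_i^2\,\theta_i^{\mathsf T}\psi\Big(\frac{p-q_{i-1}}{\gamma_i}\Big).$$
We have $\mathcal B(q_k,\gamma_{k+1})\subset\mathcal B(q_{k-1},\gamma_k/2)$. By induction, $f_k(p)+\|p-q_k\|^2$ is constant on the latter ball. The Hessians of the summands have norm at most one and are nonzero only on disjoint shells. Thus $-3I\preceq\nabla^2f_k\preceq-I$, and $f_k$ satisfies A1 with maximizer $q_k$.

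For $l\ge k$, the point $q_l$ lies in $\mathcal B(q_k,\gamma_{k+1})$. The difference $f_l-f_k$ vanishes outside this ball and has absolute value at most $\gamma_k^2$.

The priors below do not depend on the policy. We may therefore condition on its random seed and treat it as deterministic.

*Early periods.* Take $f=f_1$. For $t\le d-d'+1$, Lemma B.2(a) and $\bar\nu\le2\nu$ give $\mathsf P(\|p_t-q_1\|\le\delta\gamma_1)\le1/32$. By (3),
$$\sup_fR(T,\Psi)\ge\kappa\min\{T,d\}. \tag{B.1}$$

*Later periods.* For $d\le t\le T$ with $\ell(3t)>0$, let $k(t)$ be the least $k$ with $4\gamma_k^2\le\ell(3t)$. Take $f=f_l$, where $l\ge1$ is at least as large as every $k(t)$.

Fix such a $t$, and write $k=k(t)$. Minimality gives $\gamma_k^2\ge\kappa\ell(3t)$. By Lemma B.1,
$$t\gamma_k^4\le\frac{d^2\lambda_d(3t)}{48}\le\frac{d^2}{24}\min\{\lambda_{d'}(t),16^{d-1}\lambda_1(t)\}. \tag{B.2}$$
In particular, $\Sigma_t$ is nonsingular.

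Let $\mathsf P$ and $\mathsf P_k$ be the joint laws of $(\theta_1,\dots,\theta_l,F_1,\dots,F_t)$ when revenues are generated by $f$ and $f_k$, respectively. Under $\mathsf P_k$, given $\theta_1,\dots,\theta_{k-1}$, the residuals $F_s-f_{k-1}(p_s)$ have the form in Lemma B.2, with parameter $\theta_k$ and $\|x_s\|\le2\gamma_k^2$. By (B.2), part (b) applies to the estimate $(p_s-q_{k-1})/\gamma_k$. Using $\bar\nu\le2\nu$,
$$\mathsf P_k(\|p_s-q_k\|\le\delta\gamma_k)\le2\cdot64^{-d},\qquad s\le t. \tag{B.3}$$

We now transfer this bound to $\mathsf P$. Let $g_s=(f-f_k)(p_s)$. Under $\mathsf P_k$,
$$\log\frac{d\mathsf P_k}{d\mathsf P}=\tfrac12g^{\mathsf T}\Sigma_t^{-1}g-g^{\mathsf T}\Sigma_t^{-1}\xi.$$
Write $\Sigma_t=UU^{\mathsf T}$ with $U$ lower triangular. The variable $(U^{-1}g)_s$ depends only on the $\theta$'s and on $\xi_1,\dots,\xi_{s-1}$. The centered variable $(U^{-1}\xi)_s$ is independent of these. So the last term has mean zero.

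Moreover, $|g_s|\le\gamma_k^2$, and $g_s$ vanishes off the event in (B.3). By (B.2) and $d^2\le4^{d-1}$,
$$\mathrm{KL}(\mathsf P_k\|\mathsf P)\le\frac{t\gamma_k^4\,64^{-d}}{\lambda_1(t)}\le\frac{d^216^{d-1}64^{-d}}{24}\le\frac1{1536}.$$
Pinsker's inequality and (B.3) give $\mathsf P(\|p_t-q_k\|\le\delta\gamma_k)\le1/16$. Since $\|p^*-q_k\|\le\delta\gamma_k/2$, we conclude that
$$\mathsf P\big(\|p_t-p^*\|^2\ge\kappa\,\ell(3t)\big)\ge\tfrac12,\qquad d\le t\le T. \tag{B.4}$$

The same prior serves all these periods, so $\sup_fR(T,\Psi)\ge\kappa\sum_{t=d}^T\ell(3t)$. Monotonicity of $\ell$ gives $\Phi(T)\le3\min\{T,d\}+3\sum_{t=d}^T\ell(3t)$. Together with (B.1), this proves Theorem 2. □

## Appendix C. Proof of Corollary 1

Take $2d$ disjoint shifts of a unit eigenvector for $\lambda_1(m)$. They are orthonormal, so Ky Fan's principle gives $\sum_{k\le2d}\lambda_k(2dm)\le2d\lambda_1(m)$. Hence
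$$\lambda_d(2dm)\le2\lambda_1(m). \tag{C.1}$$
It is classical that $\lambda_1(m)\downarrow\operatorname{ess\,inf}\varphi$ (Grenander & Szegő, 1958). So $\lambda_d(t)\to0$ exactly when this infimum is zero, which proves (a).

For (b), we show that $\lambda_d(t)\asymp(d/t)^{2\alpha}$ for $t>d$. Write $\hat u(\omega)=\sum_su(s)e^{-\mathrm i\omega s}$, and let $u_1,\dots,u_d$ be the lowest eigenvectors of $\Sigma_t$. The function $\sum_k|\hat u_k|^2$ has mean $d$ and is at most $t$, by Bessel's inequality. At least half of its mass therefore lies at distance at least $\pi d/(2|\mathcal Z|t)$ from $\mathcal Z$. Integrating against $\varphi$ gives $d\lambda_d(t)\ge\sum_{k\le d}\lambda_k(t)\gtrsim d(d/t)^{2\alpha}$.

Conversely, fix $\omega_0\in\mathcal Z$ and an integer $j>\alpha+1/2$. Let $b=\lceil m/j\rceil$ and $D_b(x)=\sum_{s=0}^{b-1}e^{\mathrm isx}$. The trigonometric polynomial $D_b(\omega-\omega_0)^j$ has degree less than $m$. We have $|D_b(x)|\le\min\{b,\pi/|x|\}$ on $[-\pi,\pi]$, and $|D_b(x)|\ge b/2$ for $|x|\le1/b$. Thus
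$$\lambda_1(m)\lesssim\frac{\int|x|^{2\alpha}|D_b(x)|^{2j}\,dx}{\int|D_b(x)|^{2j}\,dx}\lesssim m^{-2\alpha}.$$
For $t\ge2d$, apply (C.1) with $m=\lfloor t/(2d)\rfloor$. For $d<t<2d$, use the boundedness of $\varphi$.

It follows that $\ell(t)\asymp\min\{1,d^{1+\alpha}t^{-1/2-\alpha}\}$. Summing over $t$ gives (b). □

## Appendix D. Proof of Proposition 1

Let $x_n$ be the error of the $n$th price estimate, and let $e_n=\mathsf E\|x_n\|^2$. With step sizes $a_n$ and perturbation sizes $c_n$, the SPSA recursion reads
$$x_{n+1}=(I-a_n\Delta_n\Delta_n^{\mathsf T})x_n+\frac{a_n(\xi_{2n-1}-\xi_{2n})}{2c_n}\Delta_n.$$
The cross term in $\|x_{n+1}\|^2$ is odd in $\Delta_n$, which is independent of $x_n$ and the shocks. Therefore
$$e_{n+1}\ge(1-a_n)^2e_n+\frac{a_n^2d\vartheta}{4c_n^2}\ge\Big(\frac1{e_n}+\frac{4c_n^2}{d\vartheta}\Big)^{-1}.$$
Stage $n$ has regret $e_n+dc_n^2$. With $E=d\sum_{n\le T/2}c_n^2$, we obtain
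$$R(T,\Psi^{\rm SPSA})\ge E+\frac{T/2}{1+4E/(d^2\vartheta)}.$$
If $4E\le d^2\vartheta$, this is at least $T/4$. Otherwise it is at least $E+Td^2\vartheta/(16E)\ge d\sqrt{\vartheta T}/2$. □

## Appendix E. Proof of Theorem 3

**Lemma E.1.** *Every centered stationary real Gaussian sequence satisfies*
$$\mathsf P\Big(y_{K+1}^2>\sum_{k=1}^Ky_k^2\Big)\le\sqrt2\,(2/3)^{K/2}.$$

**Proof.** Let $B_k$ be the covariance matrix of $(y_1,\dots,y_k)$. Put $B=B_{K+1}$ and $y=(y_1,\dots,y_{K+1})$. The event in question is $2y_{K+1}^2>\|y\|^2$.

For $\theta\ge0$, let $D_k=\det(I+\theta B_k)$, with $D_0=1$. The ratio $D_{k+1}/D_k$ is the error variance in predicting a term from its $k$ predecessors, for a stationary sequence with covariance $I+\theta B$. It is therefore nonincreasing in $k$.

Let $\varrho(\theta)=D_{K+1}/D_K$. This function is continuous, and $\varrho(0)=1$. By Cramer's rule, the last diagonal entry of $P_\theta=I-(I+\theta B)^{-1}$ is $1-1/\varrho(\theta)$.

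Suppose that $\varrho(\theta)<3/2$ for all $\theta$. Letting $\theta\to\infty$ shows that the projector onto the range of $B$ has last diagonal entry at most $1/3$. Almost surely $y$ lies in that range, so $y_{K+1}^2\le\|y\|^2/3$ and the event is null.

Otherwise choose $\theta$ with $\varrho(\theta)=3/2$. Then $D_{K+1}\ge(3/2)^{K+1}$. Tilting the law of $y$ by $e^{-\theta\|y\|^2/2}$ has normalizing constant $D_{K+1}^{-1/2}$. Under the tilted law, $\sqrt\theta\,y$ is centered Gaussian with covariance $P_\theta$, so its last coordinate has variance $1/3$. The probability is thus at most
$$\mathsf E\exp\big(\theta y_{K+1}^2-\theta\|y\|^2/2\big)=\sqrt3\,D_{K+1}^{-1/2}\le\sqrt2\,(2/3)^{K/2}.\qquad\square$$

Fix a stage of $\Psi^{\rm A}$, and let $\zeta_{K+1}$ be the vector $\zeta$ of Appendix A. The value $f(\hat p_n)$ cancels from $\zeta_1,\dots,\zeta_K$. The stage boundaries are deterministic, and Step 2 follows Step 1 immediately. Hence $\zeta_1,\dots,\zeta_{K+1}$ depend only on the shocks and form a stationary Gaussian sequence of vectors.

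**Lemma E.2.** *With probability at least $1-m^{-2}$, we have $\mathcal T(\zeta\zeta^{\mathsf T})\preceq48\,\Gamma$.*

**Proof.** Let $u$ be a unit vector and $\epsilon=2^{-r}$. The unitary discrete Fourier transform of $z(u,\omega)$ at $\omega'\in\Omega$ is $N^{-1/2}\hat u(\omega')\hat w(\omega'-\omega)$. By the construction of $w$,
$$|\hat w(x)|\le M\min\{1,(\pi/(m|x|))^r\},\qquad|x|\le\pi.$$
By Parseval's identity, $\|z\|\le M$, and the frequencies at distance at least $2\pi/m$ from $\omega$ contribute norm at most $\epsilon M$. Fewer than $8r$ frequencies remain. Thus $\operatorname{Re}z/M$ and $\operatorname{Im}z/M$ lie within $\epsilon$ of the unit ball of a real subspace of dimension at most $16r$. This subspace depends on $\omega$ but not on $u$.

Take an $\epsilon$-net of each of these $N$ balls, with at most $(3/\epsilon)^{16r}$ points each, and add the $N$ coordinate vectors. The resulting deterministic set $\mathcal D$ has at most $2N\,2^{16r(r+2)}$ elements. Apply Lemma E.1 to $y_k=x^{\mathsf T}\zeta_k$ for each $x\in\mathcal D$. This gives
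$$(x^{\mathsf T}\zeta)^2\le x^{\mathsf T}Xx\quad\text{for all }x\in\mathcal D, \tag{E.1}$$
except with probability at most $2\sqrt2N\,2^{16r(r+2)-K/4}$. Since $r\ge3$ and $m^3\le2^r$, we have $2\sqrt2Nm^2\le2^{3r}$. With $K=120r^2$, the exceptional probability is at most $m^{-2}2^{35r-14r^2}\le m^{-2}$.

Assume (E.1). The coordinate vectors give $\|\zeta\|^2\le\operatorname{tr}X$. If $y$ is $\operatorname{Re}z/M$ or $\operatorname{Im}z/M$, some $x\in\mathcal D$ has $\|x-y\|\le2\epsilon$. Hence
$$|y^{\mathsf T}\zeta|\le\|X^{1/2}x\|+2\epsilon\sqrt{\operatorname{tr}X}\le\|X^{1/2}y\|+4\epsilon\sqrt{\operatorname{tr}X}.$$
Squaring and adding the real and imaginary parts yields
$$|z^*\zeta|^2\le2z^*Xz+64M^2\epsilon^2\operatorname{tr}X.$$
Average over $\omega$ using (A.1), and divide by $W\ge M/3$. For every unit vector $u$, we get
$$u^{\mathsf T}\mathcal T(\zeta\zeta^{\mathsf T})u\le2u^{\mathsf T}\mathcal T(X)u+48N4^{-r}\operatorname{tr}X\le48\,u^{\mathsf T}\Gamma u.\qquad\square$$

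We now verify (A.4). The event in Lemma E.2 depends only on the shocks, and on it $\Lambda\le48\hat\lambda$. If also $h_n<1$, then $d^2\Lambda/(Nh_n^2)\le48h_n^2$, and Lemma A.2 applies. If $h_n=1$, the new squared error is at most $4h_n^2$. The exceptional event contributes at most $4m^{-2}\le4\mathsf Eh_n^2$. So (A.4) holds.

It remains to bound $\mathsf Eh_n^2$. From $\mathsf EX\preceq K\Sigma_N$ and $4^{-r}\le m^{-6}$, we get $\mathsf E\Gamma\preceq K(\Sigma_m+N^2m^{-6}\sigma^2I)$. Testing $\Gamma$ on the lowest $d$ eigenvectors of $\Sigma_m$ gives, by Ky Fan's principle,
$$\mathsf E\hat\lambda\le K\big(\lambda_d(m)+N^2m^{-6}\sigma^2\big).$$
We have $K/N=30r/m$ and $KN=480r^3m\le Crm^2$. Jensen's inequality therefore gives
$$\mathsf Eh_n^2\le C\sqrt r\,\Big(\ell(m_n)+\frac{d^2+\sigma d}{m_n^2}\Big).$$

As in Appendix A, we may assume $T>d$, so that $m_J\le2T$. Every stage begun by period $T$ then has $r\le C\log(2T)$ and length $2N(K+1)\le C\log^3(2T)\,m_n$. Lemma A.3 and $\sum_nd/m_n\le C$ complete the proof. □

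## Appendix F. Proof of Proposition 2

We hide a quiet frequency band in white noise. Let $b=\lfloor(\log T)/8\rfloor$ and $J=\lfloor T/(6b)\rfloor$. For each center $j_0\in\{2b,4b,\dots,2Jb\}$, define weights on the integers modulo $T$ by
$$\varphi_j=\varphi_{-j}=\big((|j-j_0|+1)/b\big)^2\quad\text{if }|j-j_0|<b,$$
and $\varphi_j=1$ elsewhere. Consider the stationary Gaussian process with covariance $T^{-1}\sum_j\varphi_je^{2\pi\mathrm ijk/T}$ at lag $k$. Its variance is at most one.

*Each process has small $\Phi(T)$.* For $2\le t\le T$, test $\Sigma_t$ on $x_s=y_se^{2\pi\mathrm ij_0s/T}$, where $y_s=\min\{s,t-s\}$ on $[0,t]$ and $y_s=0$ elsewhere. For every $j$,
$$\varphi_j\le2b^{-2}\big(1+T^2|e^{2\pi\mathrm i(j-j_0)/T}-1|^2\big).$$
By Parseval's identity,
$$\lambda_1(t)\le\frac2{b^2}\Big(1+T^2\,\frac{\sum_s(y_s-y_{s-1})^2}{\sum_sy_s^2}\Big)\lesssim\Big(\frac T{bt}\Big)^2,$$
with an absolute constant. Also $\lambda_1(t)\le1$. Splitting the sum at $t=T/b$ gives $\Phi(T)\lesssim\sqrt{T/b}$.

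*The mixture is close to white noise.* In the real Fourier basis, the coordinates of $(\xi_1,\dots,\xi_T)$ are independent. Each frequency $0<j<T/2$ contributes two coordinates of variance $\varphi_j$. The likelihood ratio with respect to $\mathcal N(0,I_T)$ is therefore at most
$$\prod_{|j-j_0|<b}\varphi_j^{-1}\le(b^b/b!)^4\le e^{4b}\le\sqrt T.$$
The $J$ bands are disjoint, so under white noise these ratios are independent with mean one. Their average has variance at most $\sqrt T/J$, which tends to zero. For large $T$, the uniform mixture over centers is thus within total variation distance $1/4$ of white noise.

Draw $f$ from the prior of Appendix B for white noise with $d=1$, independently of the shocks. By (B.4), for every $t\le T$, the event $|p_t-p^*|^2\ge\kappa/\sqrt t$ has probability at least $1/2$ under white noise. It therefore has probability at least $1/4$ under the mixture. By (3), some center and some $f$ give
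$$R(T,\Psi)\ge\kappa\sqrt T\ge\kappa\sqrt{\log T}\,\Phi(T).\qquad\square$$
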